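# Sharp Worst-Case Exponents for Fixed-Weight Estimators of the Matérn Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-weight estimator of the maximum mean discrepancy (MMD) runs a simulator at $m$ inputs and weights the outputs, with inputs and weights chosen in advance. We determine how accurate one such choice can be over all simulators with $s$ inputs, $d$ outputs and $l\ge2$ bounded derivatives. The kernel is Matérn of order $\nu$, and the base measure has a density bounded above and below on a bounded convex set.

If the output density is bounded and $d\ge2$, the optimal error is $m^{-\min\{l/s,\,1/2+\nu/s\}+o(1)}$. Positive weights attain it, and it improves on the exponent $\min\{l,\lfloor\nu+d/2\rfloor\}/s$ of Bharti et al. (2023). For scalar outputs and $\nu\ge1/2$, a third exponent $\frac12+\frac\nu s-\frac{s-l}{2sl}$ enters the minimum. Without the density bound it enters for every $d$, together with $l\nu/s$. We construct a continuous base density for which the third exponent is sharp. In these two settings we also show that no admissible base measure, including the uniform one, allows the exponent $\frac12+\frac\nu s$ when $3\le l<s-4\nu$.

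## 1. Introduction

A simulator-based model produces data by applying a generator $G_\theta$ to a draw from a simple base measure. Its likelihood is rarely available, so it is often fitted by comparing simulated and observed data in the MMD (Gretton et al., 2012; Briol et al., 2019). When each run is expensive, the cost of inference depends on how many runs this comparison needs.

With $m$ independent draws the error is of order $m^{-1/2}$, and this is minimax optimal (Cribeiro-Ramallo et al., 2026). Faster rates are possible because the user controls the inputs. Niu et al. (2023) used quasi-Monte Carlo inputs, and Bharti et al. (2023) used Bayesian quadrature weights on the input space. The latter weights do not depend on the generator, so one set of inputs and weights serves every $\theta$. Both analyses need the smoothness of the kernel to grow with the input dimension $s$, and neither comes with a lower bound.

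In this paper we find the best exponent that any fixed inputs and weights can guarantee for a Matérn kernel, under the assumptions of Bharti et al. and for $l\ge2$. There are two findings.

First, the kernel can be much rougher than previously required. For outputs with a bounded density and $d\ge2$, the quantity $\lfloor\nu+d/2\rfloor$ in the known rate can be replaced by $\nu+s/2$, and no further gain is possible. In that setting every Matérn kernel admits a deterministic rule that beats $m^{-1/2}$ as soon as $l>s/2$.

Second, scalar outputs are harder than vector outputs. A generator can shift the phase of an oscillatory test function independently on many small cubes, so that local errors add up instead of cancelling. For a suitable base measure this gives a lower bound which, when $\nu+s/2\le l<s$, exceeds both the bump-function bound and the rotation-averaging bound by a power of $m$. Our upper bound matches it. For other base measures, including the uniform one, we prove a smaller polynomial loss when $3\le l<s-4\nu$, but do not determine its exact size.

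Section 2 recalls weighted estimators and their known rates. Section 3 constructs our estimator, and Section 4 states the upper and lower bounds. Section 5 gives examples and Section 6 lists open questions. Proofs are in the Supplementary Materials.

## 2. Background

**Simulators and the MMD.** A model is a pushforward $G_\#\mathbb U$, where $\mathbb U$ is a probability measure on $\mathcal U\subset\mathbb R^s$ and $G:\mathcal U\to\mathbb R^d$. We write $\mathbb P(f)=\int f\,d\mathbb P$. For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$,
$$\mathrm{MMD}_k(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\mathcal H_k}\le1}|\mathbb P(f)-\mathbb Q(f)|.$$
If $k$ is Matérn of order $\nu$, then $\mathcal H_k$ is norm-equivalent to the Sobolev space $H^\tau(\mathbb R^d)$ with $\tau=\nu+d/2$ (Wendland, 2005, Corollary 10.13).

**Fixed-weight estimators.** A *rule* is a measure $\Lambda=\sum_{i=1}^m w_i\delta_{u_i}$ with nodes $u_i\in\mathcal U$ and real weights. It estimates $\mathrm{MMD}_k(G_\#\mathbb U,\mathbb Q)$ by $\mathrm{MMD}_k(G_\#\Lambda,\mathbb Q)$. The error is at most $\mathrm{MMD}_k(G_\#\mathbb U,G_\#\Lambda)$, with equality at $\mathbb Q=G_\#\mathbb U$. For a class $\mathcal F$ of generators we therefore define
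$$e(\Lambda,\mathcal F)=\sup_{G\in\mathcal F}\mathrm{MMD}_k(G_\#\mathbb U,G_\#\Lambda),\qquad e_m(\mathcal F)=\inf_\Lambda e(\Lambda,\mathcal F),$$
where the infimum is over all rules with at most $m$ nodes.

If every $G_\theta$ lies in $\mathcal F$, a minimiser of the estimated MMD minimises the true MMD up to $2e(\Lambda,\mathcal F)$. This needs no assumption on the dimension of $\theta$ or on the map $\theta\mapsto G_\theta$.

**Known sample complexity.** Suppose that $G$ has $l$ bounded derivatives, $G_\#\mathbb U$ has a bounded density, and the nodes have fill distance $O(m^{-1/s})$. Theorem 4 of Bharti et al. (2023), a work also presented in Naslidnyk (2026), gives error $O(m^{-\gamma_0})$ with
$$\gamma_0=\min\{l,\lfloor\nu+d/2\rfloor\}/s,\qquad\text{provided }\gamma_0>1/2.\tag{1}$$
This is the exponent that their proof establishes. The proof takes an auxiliary Matérn kernel of order at most $s\gamma_0-s/2$, whereas the printed assumption omits the term $-s/2$.

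A condition on the fill distance alone cannot give much more. Take nodes in $h\mathbb Z^s$ with $h\asymp m^{-1/s}$, and $G(u)=(u_1,\dots,u_d)$. A smooth cutoff times $\sin^2(\pi x_1/h)$ vanishes at every output and has norm $O(h^{-\tau})$. The error is therefore at least $cm^{-\tau/s}$ for all weights, and a faster rate requires better nodes.

## 3. Locally Exact Estimators

We use nodes that are random within small cells, with weights that reproduce local moments. Partition $\mathcal U$ into *cells* $Q$ by intersecting it with the half-open cubes of a grid of side $h$.

**Theorem 1.** *Let $\mathbb U$ have a density. For each cell $Q$ and each $r\in\mathbb N$ there is a random positive measure $\Lambda_Q$ on $Q$, with at most $\binom{r+s}{s}$ atoms, such that:*

1. *almost surely, $\Lambda_Q(P)=\mathbb U(1_QP)$ for all polynomials $P$ of degree at most $r$;*
2. *$\mathbb E\Lambda_Q(g)=\mathbb U(1_Qg)$ for all bounded Borel $g$.*

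The *locally exact rule of degree $r$* is $\Lambda=\sum_Q\Lambda_Q$, with the $\Lambda_Q$ independent. We choose $h\asymp m^{-1/s}$ so that it has at most $m$ nodes. Its weights are positive and sum to one. It is drawn once and then kept fixed.

The first property controls a test function $f\circ G$ on cells where it varies slowly. The second gives cancellation between the remaining cells. The main work is to make this cancellation hold for all $G$ at once.

**Related methods.** Stratified rules that are unbiased and exact on polynomials go back to Bakhvalov (1959) and Haber (1969); see Chopin and Gerber (2022) and Kunsch (2023) for recent versions. Bourgain and Lindenstrauss (1988) used random positive local rules to approximate zonoids. Theorem 1 is a form of that device, and we do not claim it as new.

Exponents of the form $\frac12+\frac\nu s$, with lower bounds obtained by averaging over rotations, are familiar from geometric discrepancy (Beck and Chen, 1987; Alexander, 1990). Colasanto et al. (2026) prove sharp rates of this form for one known target measure. Our rule must instead serve an infinite-dimensional family of targets, and this is the source of the third exponent.

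## 4. Theoretical Guarantees

**Sample complexity.** We make three assumptions.

**Assumption 1.** *The set $\mathcal U\subset\mathbb R^s$ is bounded, open and convex, and $\mathbb U$ has a density lying between two positive constants.*

This is the condition that Bharti et al. place on the base measure.

**Assumption 2.** *For an integer $l\ge2$, the class $\mathcal F$ is one of the following:*

- *$\mathcal G$, the set of $G\in C^l(\mathcal U;\mathbb R^d)$ whose components have all derivatives of orders $0,\dots,l$ bounded by $M$;*
- *$\mathcal G_b$, for $d\le s$, the set of $G\in\mathcal G$ such that $G_\#\mathbb U$ has a density bounded by $M$.*

*The constant $M$ is fixed and sufficiently large in terms of $\mathbb U$, $d$ and $l$.*

The class $\mathcal G_b$ is their setting, except that we do not need $l>s/2$. The class $\mathcal G$ also allows singular output distributions and $d>s$.

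**Assumption 3.** *The kernel $k$ is Matérn of order $\nu>0$. If $\mathcal F=\mathcal G_b$ and $d=1$, then $\nu\ge1/2$.*

This covers every Matérn kernel to which (1) applies, and imposes no relation between $\nu$ and $s$. Define
$$\gamma_1=\frac ls,\qquad\gamma_2=\frac12+\frac\nu s,\qquad\gamma_3=\frac12+\frac\nu s-\frac{s-l}{2sl},\qquad\gamma_4=\frac{l\nu}s,$$
and
$$\gamma(\mathcal F)=\begin{cases}\min\{\gamma_1,\gamma_2\},&\mathcal F=\mathcal G_b,\ d\ge2,\\ \min\{\gamma_1,\gamma_2,\gamma_3\},&\mathcal F=\mathcal G_b,\ d=1,\\ \min\{\gamma_1,\gamma_2,\gamma_3,\gamma_4\},&\mathcal F=\mathcal G,\ d\ge1.\end{cases}$$

**Theorem 2.** *Under Assumptions 1–3, for every $\epsilon>0$ there are $r$ and $C$ with the following property. For all large $m$, with probability at least $1-1/m$, the locally exact rule of degree $r$ satisfies*
$$e(\Lambda,\mathcal F)\le Cm^{-\gamma(\mathcal F)+\epsilon}.$$

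For $\mathcal G_b$, this exponent is strictly larger than (1) whenever $s>d$ and $l>\lfloor\nu+d/2\rfloor$.

**Lower bounds.** The next results allow arbitrary nodes and arbitrary real weights, of any size.

**Theorem 3.** *Let Assumptions 2 and 3 hold.*

*(a) For every base measure satisfying Assumption 1, there is $c>0$ such that, for all $m$,*
$$e_m(\mathcal F)\ge cm^{-\min\{\gamma_1,\gamma_2\}}\qquad\text{and}\qquad e_m(\mathcal G)\ge cm^{-\gamma_4}.$$

*(b) Let $l<s$, and let $\mathcal F=\mathcal G$, or $\mathcal F=\mathcal G_b$ with $d=1$. Every bounded open convex $\mathcal U$ carries a base measure with a continuous density, satisfying Assumption 1, for which*
$$e_m(\mathcal F)\ge c\,m^{-\gamma_3}(\log m)^{-2-2\gamma_3}\qquad\text{for some }c>0\text{ and all }m\ge2.$$

Since $\gamma_3\ge\gamma_2$ when $l\ge s$, the two theorems combine as follows.

**Corollary 1.** *Under Assumptions 1–3, $e_m(\mathcal F)\le m^{-\gamma(\mathcal F)+o(1)}$, with equality for at least one base measure. Equality holds for every base measure unless $\gamma_3$ is the unique smallest term in $\gamma(\mathcal F)$. In particular, it holds for every base measure when $\mathcal F=\mathcal G_b$ and $d\ge2$.*

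The density in Theorem 3(b) is rough, but roughness is not the only cause of the loss.

**Theorem 4.** *Let Assumptions 1–3 hold, with $\mathcal F=\mathcal G$, or $\mathcal F=\mathcal G_b$ and $d=1$. If $3\le l<s-4\nu$, there is $c>0$ such that*
$$e_m(\mathcal F)\ge c\,m^{-\gamma_2+\frac{s-l-4\nu}{8s(l-1)}}(\log m)^{-s/8}\qquad\text{for all }m\ge2.$$

Consider $\mathcal G_b$ with $\nu\ge1/2$ fixed and $s$ large. For every admissible base measure, reaching the exponent $\gamma_2$ then takes $s/2+O(1)$ derivatives when $d\ge2$, but $s-O(1)$ derivatives when $d=1$.

**The Wasserstein distance.** Bharti et al. ask whether weighting also helps for the Wasserstein distance. Our proofs answer this for scalar outputs with $l<s$.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\mathcal F=\mathcal G_b$, $d=1$ and $l<s$. Among rules that are probability measures,*
$$\inf_\Lambda\sup_{G\in\mathcal G_b}W_1(G_\#\mathbb U,G_\#\Lambda)\le m^{-\min\{\frac ls,\ \frac12+\frac1s-\frac1{2l}\}+o(1)},$$
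*with equality for the base measure of Theorem 3(b).*

**Computational cost.** Constructing the rule needs no simulator runs, and evaluating the resulting estimator costs the same as a V-statistic. However, Theorem 1 is an existence result, and $r$ grows as $\epsilon$ decreases. We make no claim about performance at small $m$.

## 5. Examples

The table compares (1) with the optimal exponent. "None" means that the condition $\gamma_0>1/2$ fails.

| Class | $s$ | $d$ | $\nu$ | $l$ | Exponent (1) | $\gamma(\mathcal F)$ | Smallest term |
|---|---|---|---|---|---|---|---|
| $\mathcal G_b$ | 5 | 2 | 5/2 | 5 | 0.6 | 1 | $\gamma_1=\gamma_2$ |
| $\mathcal G_b$ | 10 | 2 | 3/2 | 7 | none | 0.65 | $\gamma_2$ |
| $\mathcal G_b$ | 10 | 1 | 3/2 | 7 | none | $22/35\approx0.629$ | $\gamma_3$ |
| $\mathcal G_b$ | 10 | 5 | 1/2 | 6 | none | 0.55 | $\gamma_2$ |
| $\mathcal G$ | 10 | 5 | 1/2 | 6 | none | 0.3 | $\gamma_4$ |

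The second and third rows differ only in the output dimension. The last two show that the density bound matters for rough kernels.

For an example with the uniform measure on a cube, take $s=7$, $d=1$, $\nu=1/2$ and $l=4$. Then $\gamma_1=\gamma_2=4/7$, but Theorem 4 shows that the exponent over $\mathcal G_b$ is at most $4/7-1/168$.

## 6. Conclusion

Under Assumptions 1–3, we have determined the best exponent that fixed nodes and weights can guarantee, and attained it with positive weights.

Three questions remain. When $\gamma_3$ is the unique smallest term, we do not know the exact exponent for the uniform base measure. We have not removed the factor $m^\epsilon$ from Theorem 2. We also do not know whether Bayesian quadrature weights attain the optimal exponent on suitable nodes.

Our lower bounds let the generator depend on the rule. They do not limit the expected error of a random rule at one fixed generator. Nor do they cover methods that adapt to the outputs, such as fitting a surrogate.

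## References

- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU* 4.
- Beck, J. and Chen, W. (1987). *Irregularities of Distribution*. Cambridge University Press.
- Bharti, A., Naslidnyk, M., Key, O., Kaski, S. and Briol, F.-X. (2023). Optimally-weighted estimators of the maximum mean discrepancy for likelihood-free inference. *ICML*.
- Bourgain, J. and Lindenstrauss, J. (1988). Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64.
- Briol, F.-X., Barp, A., Duncan, A. and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
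- Chopin, N. and Gerber, M. (2022). Higher-order stochastic integration through cubic stratification. arXiv:2210.01554.
- Colasanto, F., Focardi, M., Fornasier, M. and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
- Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99.
- Cribeiro-Ramallo, J., Kalinke, F. and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
- Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* 23.
- Kunsch, R. J. (2023). Linear Monte Carlo quadrature with optimal confidence intervals. arXiv:2309.09059.
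- Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.
- Naslidnyk, M. (2026). *Scalable Kernel-Based Distances for Statistical Inference and Integration*. PhD thesis, arXiv:2602.21846.
- Niu, Z., Meier, J. and Briol, F.-X. (2023). Discrepancy-based inference for intractable generative models using quasi-Monte Carlo. *Electron. J. Stat.* 17.
- Schmidt, W. M. (1975). Irregularities of distribution IX. *Acta Arith.* 27.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

# Supplementary Materials

## A. Proof of Theoretical Results

Throughout, $\mu=\Lambda-\mathbb U$ and $h\asymp m^{-1/s}$, so that
$$e(\Lambda,\mathcal F)\asymp\sup_{G\in\mathcal F}\ \sup_{\|f\|_{H^\tau}\le1}|\mu(f\circ G)|.$$
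The constants $c,C$, and those in $\lesssim$ and $\asymp$, never depend on $m$, $\Lambda$, $G$ or the scales introduced below. As $e_m$ is nonincreasing, we may take $m$ large in all proofs.

### A.1. Proof of Theorem 1

Let $D=\binom{r+s}s$. Let $\mathcal K$ be the set of positive measures on $\overline Q$ whose moments up to degree $r$ agree with those of $\mathbb U|_Q$. It is convex, weakly compact and metrisable.

Suppose the support of $\lambda\in\mathcal K$ contains $D+1$ points, and take disjoint neighbourhoods of them. Some nonzero linear combination $g$ of their indicators satisfies $|g|\le1$ and $\lambda(gP)=0$ for all $P$ of degree at most $r$. Then $(1\pm g)\lambda\in\mathcal K$, so $\lambda$ is not extreme. Extreme points therefore have at most $D$ atoms.

By Choquet's theorem, $\mathbb U|_Q$ is the barycentre of a probability measure on the extreme points. Draw $\Lambda_Q$ from this measure. Since $\partial Q$ is $\mathbb U$-null, the atoms lie in $Q$ almost surely. ∎

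### A.2. Proof of Theorem 2

We reduce to finitely many test functions, bound the set on which they oscillate, and then chain over the generators.

Fix a large integer $L$, and put $r=lL$ and $\zeta=h^{l/L}$. Write $a\lessapprox b$ if $a\lesssim(\zeta^{-1}\log m)^{C'}b$ with $C'$ independent of $L$. It suffices to prove $e(\Lambda,\mathcal F)\lessapprox m^{-\gamma(\mathcal F)}$ and then choose $L$ in terms of $\epsilon$.

**Nets.** For $0<t\le1$, the class $\mathcal F$ has a $t$-net $\mathcal N(t)\subset\mathcal F$ in the supremum norm with $\log|\mathcal N(t)|\lesssim t^{-s/l}$. This is the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**Concentration.** For bounded $g$, the variables $\mu(1_Qg)$ are independent, centred and bounded by $C\|g\|_\infty/m$. By Cauchy–Schwarz and Theorem 1, their variances are at most $\mathbb U(Q)\,\mathbb U(1_Qg^2)$.

Consider a deterministic family of at most $e^x$ functions, each with $|g|\le\eta$ and $\mathbb U(g\ne0)\le v$, where $x\ge\log m$. Bernstein's inequality gives
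$$\max_g|\mu(g)|\lesssim\eta\big(\sqrt{vx/m}+x/m\big)\tag{2}$$
with failure probability at most any prescribed power of $1/m$. We use (2) for polynomially many families. All uses therefore hold together with probability at least $1-1/m$, and we work on this event.

**Atoms.** Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ with more than $\max\{L,\tau\}$ continuous derivatives. Let $R\in\{1,2,4,\dots\}$, and let $\phi$ be the scaling function or one of the mother wavelets. An *$(R,n)$-atom* is a function
$$\varphi=\sum_{z\in S}\pm\phi(R\,\cdot-z),$$
where $S$ consists of $n$ of the $O(R^d)$ indices $z\in\mathbb Z^d$ whose terms have support meeting $[-M,M]^d$. Atoms satisfy $|\partial^\alpha\varphi|\lesssim R^{|\alpha|}$ for $|\alpha|\le L$. Put
$$\Delta(R,n)=R^{-\nu}n^{-1/2}\max_\varphi\sup_{G\in\mathcal F}|\mu(\varphi\circ G)|.$$

**Lemma 1.** *We have $e(\Lambda,\mathcal F)\lessapprox h^l+\max\Delta(R,n)$, where the maximum is over all $n$ and all $R\le h^{-l/\nu}$.*

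*Proof.* Let $\|f\|_{H^\tau}\le1$. By the wavelet characterisation of $H^\tau$ (Meyer, 1992), $f$ is a sum of blocks $\sum_za_z\phi(R\,\cdot-z)$, with boundedly many blocks for each $R$ and $\|a\|_2\lesssim R^{-\nu}$. Each block is uniformly $O(R^{-\nu})$. Since $\mu$ has total variation at most 2, the blocks with $R>h^{-l/\nu}$ contribute $O(h^l)$.

In any other block, let $a_1^*\ge a_2^*\ge\dots$ be the sorted moduli of the $O(R^d)$ relevant coefficients, followed by zeros. On $[-M,M]^d$ the block equals $\sum_n(a_n^*-a_{n+1}^*)\varphi_n$, where $\varphi_n$ is an $(R,n)$-atom. Moreover,
$$\sum_n(a_n^*-a_{n+1}^*)\sqrt n\le\sum_na_n^*n^{-1/2}\lesssim R^{-\nu}\sqrt{\log m}.$$
There are $O(\log m)$ such blocks. ∎

From now on $R\le h^{-l/\nu}$, so there are at most $e^{Cn\log m}$ atoms for each $(R,n)$. Let $A_R(G)$ be the union of the cells with $\operatorname{diam}G(Q)>\zeta/R$. There is $c_0>0$ such that $A_R(G)$ is empty for all $G\in\mathcal G$ when $R<c_0\zeta/h$. The next lemma replaces the density bound for the class $\mathcal G$.

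**Lemma 2.** *Let $G\in\mathcal G$ and $R\ge c_0\zeta/h$, and let $B\subset\mathbb R^d$ be a ball of radius $O(1/R)$. Then*
$$\mathbb U\big(A_R(G)\cap G^{-1}(B)\big)\lessapprox h(Rh)^{1/(l-1)}.$$

*Proof.* Put $t=c_1(\zeta/(Rh))^{1/(l-1)}$, with $c_1$ small enough that $t\le1$. We prove the bound $O(h/(\zeta t))$, which implies the lemma. It is trivial if $t<h$, so assume $t\ge h$. Then $\zeta/R\ge c_1^{1-l}h^l$.

Let $u\in A_R(G)$. Taylor's theorem on the cell of $u$ gives
$$\zeta/R\lesssim\sum_{j=1}^{l-1}h^j|D^jG(u)|+h^l,$$
and the last term can be absorbed if $c_1$ is small. Fix a finite set of unit directions whose pure directional derivatives span all partial derivatives of each order below $l$. For one such direction $e$, some $1\le j<l$ and some component $G_a$,
$$|\partial_e^jG_a(u)|\ge\lambda:=c_2\zeta/(Rh^j)\ge c_2c_1^{1-l}t^{l-j},\tag{3}$$
where $c_2$ does not depend on $c_1$.

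Fix $(e,j,a)$ and a segment in $\mathcal U$ of direction $e$ and length at most $t$. On it, $\partial_e^jG_a$ differs from a polynomial $P$ of degree less than $l$ by at most $Ct^{l-j}$. This is at most $\lambda/4$ for small $c_1$. The points satisfying (3) thus lie in $\{|P|\ge3\lambda/4\}$, a union of at most $2l$ intervals on which $|\partial_e^jG_a|\ge\lambda/2$.

We now use the one-dimensional sublevel estimate: if $|g^{(j)}|\ge\lambda$ on an interval, the subset where $|g|\le\eta$ has length at most $C_j(\eta/\lambda)^{1/j}$ (see Carbery et al., 1999). It shows that each interval meets $G^{-1}(B)$ in length $O((R\lambda)^{-1/j})=O(h/\zeta)$.

Each chord of $\mathcal U$ splits into $O(1/t)$ segments. Fubini's theorem and a sum over $(e,j,a)$ finish the proof. ∎

Let $T_t$ be the closed $t$-neighbourhood of $\operatorname{supp}\varphi$. It is covered by $n$ balls of radius $O(t+1/R)$.

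**Lemma 3.** *Suppose that $0<v\le V\le1$ satisfy*
$$\mathbb U(G\in T_{3/R})\le V,\qquad\mathbb U\big(A_R(G)\cap\{G\in T_{3/R}\}\big)\le v$$
*for all $G\in\mathcal F$ and all $(R,n)$-atoms. Then, for all such $G$ and $\varphi$,*
$$|\mu(\varphi\circ G)|\lessapprox Rh^l\sqrt V+\sqrt{\frac nm}+\sqrt{\frac{vR^{s/l}}m}+\frac{R^{s/l}}m.\tag{4}$$
*If $R<c_0\zeta/h$, the first term suffices.*

*Proof.* For $j\ge0$ choose $G_j\in\mathcal N(2^{-j}\zeta/R)$ within distance $2^{-j}\zeta/R$ of $G$. Put $A=A_R(G_0)$.

*Cells outside $A$.* On such a cell, $\operatorname{diam}G(Q)\le3\zeta/R$. Fix $u_Q\in Q$. Let $P$ be the Taylor polynomial of $G$ at $u_Q$ of degree $l-1$, and let $\pi$ be that of $\varphi$ at $G(u_Q)$ of degree $L-1$. If $Rh^l\le1$, then on $Q$
$$|\varphi\circ G-\pi\circ P|\lesssim Rh^l+(\zeta+Rh^l)^L\lesssim Rh^l.$$
The rule is exact on $\pi\circ P$, so $|\mu(1_Q\,\varphi\circ G)|\lesssim Rh^l\,\mathbb U(Q)$. This bound is trivial if $Rh^l>1$.

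A cell outside $A$ contributes only if $G(Q)\subset T_{3/R}$. These cells therefore contribute $O(Rh^lV)$ in total, which also proves the last assertion.

*Cells in $A$.* We may assume $n\le m$, since otherwise (4) is trivial. Let $E=A\cap\{G_0\in T_{3/R}\}$, so that $\mathbb U(E)\le v$. The functions $g_j=1_A\,\varphi\circ G_j$ and $g=1_A\,\varphi\circ G$ satisfy
$$|g_0|\lesssim1_E,\qquad|g_j-g_{j-1}|\lesssim2^{-j}1_E,\qquad|g-g_j|\lesssim2^{-j}1_E.$$
Put $H_j=(2^jR)^{s/l}$, and let $J$ be the least $j\ge0$ with $H_j\ge mv$. Then $J\lesssim\log m$.

As $\varphi$ and $G$ vary, $g_j-g_{j-1}$ is determined by $(\varphi,G_0,G_{j-1},G_j)$. It ranges over a deterministic family of log-cardinality $\lessapprox n+H_j$. The same holds for $g_0$ and $1_E$ with $j=0$. Apply (2) to these families for $j\le J$, and bound the remainder using the positivity of $\Lambda$:
$$|\mu(g-g_J)|\lesssim2^{-J}(\Lambda+\mathbb U)(E)\le2^{-J}\big(2v+|\mu(1_E)|\big).$$
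We have $v\le\sqrt{vH_J/m}$, and $H_j/m\lesssim\sqrt{vH_j/m}$ for $1\le j\le J$. Hence
$$|\mu(g)|\lessapprox\sqrt{n/m}+H_0/m+\max_{0\le j\le J}2^{-j}\sqrt{vH_j/m}.$$
The maximum is at $j=0$ unless $l<s/2$ and $J\ge1$. In that case it is at $j=J$, where $H_J\asymp mv$. Its value is then of order
$$2^{-J}v\asymp R(mv)^{-l/s}v\lesssim Rh^l\sqrt v.\qquad∎$$

*Proof of Theorem 2 for $\mathcal G$.* If $R>h^{-l}$, then $\Delta\lesssim R^{-\nu}\le h^{l\nu}$. Let $R\le h^{-l}$ and take $V=1$. The first term of (4) contributes at most $R^{1-\nu}h^l\le h^l+h^{l\nu}$ to $\Delta$.

The other terms occur only for $R\ge c_0\zeta/h$. There Lemma 2 allows $v\lessapprox nh(Rh)^{1/(l-1)}$, so they contribute
$$\lessapprox R^{-\nu}\Big(m^{-1/2}+\sqrt{h(Rh)^{1/(l-1)}R^{s/l}/m}+R^{s/l}/m\Big).$$
Each summand is a multiple of a power of $R$. Up to powers of $\zeta$, it is enough to check $R=1/h$ and $R=h^{-l}$.

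At $R=1/h$ the summands have orders $m^{-\gamma_2}$, $m^{-\gamma_3}$ and $h^{\nu+s-s/l}$. The last is $O(m^{-\gamma_2})$ because $l\ge2$. At $R=h^{-l}$ all three are $O(h^{l\nu})$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2 for $\mathcal G_b$.* Here $\tau\ge1$, and we take $v=V=\min\{1,CnR^{-d}\}$. We claim that
$$\Delta(R,n)\lessapprox h^l+h^{\nu+s/2}+h^{\tau+s/2-s/(2l)}.\tag{5}$$
The first term of (4) contributes $O(R^{1-\tau}h^l)=O(h^l)$, so assume $R\ge c_0\zeta/h$. A term $\sqrt{n/m}$ then contributes $\lessapprox h^{\nu+s/2}$. Define $\rho\ge1$ by $\rho^{s/l}/m=n\rho^{-d}$.

*Case $R\le\rho$.* Now $R^{s/l}/m\le nR^{-d}\lesssim1$, so $R\lesssim h^{-l}$. The last two terms of (4) contribute $O(R^{-\tau+s/(2l)}m^{-1/2})$. At $R=1/h$ this is the last term of (5), and at $R=h^{-l}$ it has order $h^{l\tau}\le h^l$.

*Case $R>\rho$.* We use a coarser net in place of Lemma 3. Choose $G'\in\mathcal N(1/\rho)$ within $1/\rho$ of $G$. Then $\varphi\circ G$ vanishes outside $E'=\{G'\in T_{1/\rho}\}$, and $\mathbb U(E')\lesssim n\rho^{-d}$. Applying (2) to the indicators $1_{E'}$ gives
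$$|\mu(\varphi\circ G)|\lesssim(\Lambda+\mathbb U)(E')\lessapprox n\rho^{-d}+n/m.$$
The left side is also $O(1)$, so it is $\lessapprox\min\{1,n\rho^{-d}\}+\sqrt{n/m}$. It remains to treat the minimum.

If $\rho\ge h^{-l}$, then $n\gtrsim h^{-ld}$, and the minimum contributes at most $R^{-\nu}n^{-1/2}\lesssim h^{l\tau}$. Otherwise it contributes
$$\lessapprox\max\{\rho,1/h\}^{-\nu}\rho^{-d/2+s/(2l)}m^{-1/2}.$$
This expression is largest at one of $\rho=1$, $1/h$ and $h^{-l}$. Its values there have orders $h^{\nu+s/2}$, $h^{\tau+s/2-s/(2l)}$ and $h^{l\tau}$. This proves (5).

For $d=1$, the last term of (5) has order $m^{-\gamma_3}$. For $d\ge2$ it is redundant. If $l\ge s/2$, it is at most $h^{\nu+s/2}$. If $l\le s/2$, convexity in $l$ gives $l+s/(2l)\le1+s/2$, so it is at most $h^l$. Lemma 1 completes the proof. ∎

### A.3. Proof of Theorem 3(a)

A Matérn kernel restricted to a line is a Matérn kernel of the same order. The embedding $G\mapsto(G,0,\dots,0)$ therefore transfers every lower bound for $d=1$ to $\mathcal G$ in any dimension. We use this here and in the remaining sections.

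Take $2m$ disjoint cubes of side $\asymp h$ in $\mathcal U$. At least $m$ contain no node. Placing a smooth bump on each of these gives a function $\beta$ with
$$0\le\beta\le1,\qquad|\partial^\alpha\beta|\lesssim h^{-|\alpha|},\qquad\mu(\beta)\le-c.$$

*The exponent $\gamma_1$.* Let $G(u)=(u_1,\dots,u_d)$ and $G'=G+(ch^l\beta,0,\dots,0)$. For small $c$, the first component of $G'$ has $u_1$-derivative at least $1/2$, so both maps lie in $\mathcal G_b$. Fix $f\in C_c^\infty$ equal to $x_1$ on $[-M,M]^d$. Then $\mu(f\circ G')-\mu(f\circ G)=ch^l\mu(\beta)$, so $e(\Lambda,\mathcal G_b)\gtrsim h^l$.

*The exponent $\gamma_2$.* Let $O$ be a uniformly random $d\times s$ matrix with orthonormal rows. The map $u\mapsto Ou$ lies in $\mathcal G_b$, and $O^\top\xi$ is uniform on the sphere of radius $|\xi|$. Thus
$$e(\Lambda,\mathcal G_b)^2\gtrsim\mathbb E\int_{\mathbb R^d}\frac{|\hat\mu(O^\top\xi)|^2}{(1+|\xi|^2)^\tau}\,d\xi=c\int_{\mathbb R^s}\frac{|\hat\mu(\omega)|^2|\omega|^{d-s}}{(1+|\omega|^2)^\tau}\,d\omega.$$
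Since $d\le s$, this gives
$$\|\mu\|_{H^{-\nu-s/2}(\mathbb R^s)}\lesssim e(\Lambda,\mathcal G_b).\tag{6}$$
Testing against $\beta$, whose $H^{\nu+s/2}$ norm is $O(h^{-\nu-s/2})$, gives $e(\Lambda,\mathcal G_b)\gtrsim h^{\nu+s/2}$.

*The exponent $\gamma_4$.* Let $d=1$ and $G=h^l\beta\in\mathcal G$. Fix $f_0\in C_c^\infty$ equal to $x$ on $[0,1]$, and put $f(x)=h^{l\nu}f_0(x/h^l)$. Then $\|f\|_{H^{\nu+1/2}}\lesssim1$ and $\mu(f\circ G)=h^{l\nu}\mu(\beta)$. ∎

### A.4. Adding up local errors

From here on $d=1$, $s>l$ and $\varepsilon=e(\Lambda,\mathcal G_b)$. We modify the generator independently on many cubes, in the spirit of Schmidt's (1975) lower bound for convex sets.

Fix a nonzero $\psi\in C_c^\infty((1/4,3/4)^s)$ with $0\le\psi\le1/2$. Take it small enough that the gradient and Hessian of $\arcsin\psi$ have norm at most 1.

For large $R$, put $\delta=R^{-1/l}$. Choose $J\asymp\delta^{-s}$ disjoint cubes $C_j\subset\mathcal U$ of side $\delta$, and let $\psi_j$ be the copy of $\psi$ rescaled to $C_j$. For $\omega\in\mathbb R^s$ and $b\in[1,2]^s$, define
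$$\Phi_{\omega,b}(u)=\omega\cdot u+R\sum_{a=1}^sb_au_a^2,\qquad X_j(\omega,b)=\mu(\psi_je^{i\Phi_{\omega,b}}).$$

**Lemma 4.** *For all $\omega$ and $b$, we have $\sum_j|X_j(\omega,b)|\lesssim(R+|\omega|)^\tau\varepsilon$.*

*Proof.* For signs $\sigma_j$, put
$$g=\sum_j\sigma_j\arcsin\psi_j,\qquad R'=R+|\omega|,\qquad G_\pm=(\Phi_{\omega,b}\pm g)/R'.$$
The derivatives of $G_\pm$ up to order $l$ are bounded on $\mathcal U$, because $\delta^{-l}=R$.

To check the density bound, note that $|R'\nabla G_\pm-\omega|\le CR$ on $\mathcal U$. If $|\omega|\ge2CR$, the derivative of $G_\pm$ in the direction $\omega$ is bounded below, and Fubini's theorem gives the bound.

Otherwise $R'\asymp R$, and on all of $\mathbb R^s$ we have $\nabla^2G_\pm\succeq(2R-\delta^{-2})I/R'\succeq cI$. The minimiser of $G_\pm$ then lies within bounded distance of $\mathcal U$. At distance $t$ from it, the radial derivative is at least $ct$. In polar coordinates the density is therefore $O(\sup t^{s-2})=O(1)$. In both cases $G_\pm\in\mathcal G_b$.

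A fixed cutoff times $e^{iR'x}$ has $H^\tau$ norm $O((R')^\tau)$. Hence $|\mu(e^{i(\Phi_{\omega,b}\pm g)})|\lesssim(R')^\tau\varepsilon$. Since $e^{ig}-e^{-ig}=2i\sum_j\sigma_j\psi_j$, subtracting gives $|\sum_j\sigma_jX_j|\lesssim(R')^\tau\varepsilon$. Choose the signs first for the real parts and then for the imaginary parts. ∎

### A.5. Proof of Theorem 3(b)

We take a random density and show that no rule can imitate its local Fourier coefficients. The counting step follows Warren (1968).

For independent uniform signs $\xi_{q,z}$, put
$$p_q(u)=\sum_{z\in\mathbb Z^s}\xi_{q,z}\psi(2^qu-z),\qquad p=1+\sum_{q\ge1}\frac{p_q}{4q^2}.$$
The function $p$ is continuous and takes values in $[1/2,3/2]$. Let $\mathbb U$ have density proportional to $p$ on $\mathcal U$. The weights are unrestricted, so the normalisation changes $e_m$ only by a bounded factor. We ignore it.

Fix a large $q$, and use Section A.4 with $R=c2^q$ and $b=(1,\dots,1)$. Write $\Phi_\omega=\Phi_{\omega,b}$, and set
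$$\Omega=\tfrac{2\pi}\delta\mathbb Z^s\cap[0,R]^s,\qquad N=|\Omega|\asymp(R\delta)^s,\qquad n_0=\lfloor N/q^2\rfloor,\qquad\sigma=(\delta/R)^{s/2}.$$
Choose $c$ so that each $\Phi_\omega$ with $\omega\in\Omega$ varies by at most 1 on cubes of side $2^{-q}$ in $\mathcal U$. Condition on the signs at all scales other than $q$, and define
$$Z_j(\omega)=\int\psi_je^{i\Phi_\omega}p_q\,du,\qquad\omega\in\Omega.$$
We view $Z_j$ as a vector in $\mathbb R^{2N}$. For large $q$, different $Z_j$ involve disjoint sets of signs, so they are independent.

**Step 1: the size of $Z_j$.** Each $Z_j(\omega)$ is a sum of random signs times complex coefficients. The phase varies little on each bump, so the squared moduli of these coefficients sum to $\asymp(R\delta)^sR^{-2s}=\sigma^2$. Khintchine's inequality gives $\mathbb E\|Z_j\|_1\gtrsim N\sigma$, while $\mathbb E\|Z_j\|_1^2\lesssim N^2\sigma^2$. By the Paley–Zygmund inequality, there are $c_3,c_4>0$ such that
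$$\Pr(\|Z_j\|_1\ge2c_3N\sigma)\ge2c_4.\tag{7}$$

For $y\in[-1,1]^{2N}$, identified with an element of $\mathbb C^N$, put $T=\sum_\omega\bar y_\omega e^{i\Phi_\omega}$. The functions $e^{i\Phi_\omega}$ are orthogonal on $C_j$. By Cauchy–Schwarz, the coefficients of the signs in $\langle y,Z_j\rangle$ have squared sum at most
$$\sum_z\Big|\int\psi_j(u)\psi(2^qu-z)T(u)\,du\Big|^2\le2^{-qs}\int_{C_j}|T|^2\lesssim N\sigma^2.$$
Thus $\langle y,Z_j\rangle$ is sub-Gaussian with variance proxy $O(N\sigma^2)$.

**Step 2: sign patterns.** Suppose a rule has at most $n_0$ nodes in $C_j$. Then $X_j=Y-Z_j/(4q^2)$ on $\Omega$, where
$$Y(\omega)=\sum_{a=1}^{n_0}\lambda_ae^{i\omega\cdot u_a}-\int\psi_je^{i\Phi_\omega}\Big(p-\frac{p_q}{4q^2}\Big)du$$
for some $\lambda_a\in\mathbb C$ and points $u_a$. The integral is fixed by the conditioning.

Write $\omega=2\pi\alpha/\delta$. Then $e^{i\omega\cdot u_a}=z_a^\alpha$ for some $z_a\in\mathbb C^s$. The $2N$ real coordinates of $Y$ are therefore polynomials of degree $O(R)$ in $2(s+1)n_0$ real variables.

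Warren's theorem, in the form given by Goldberg and Jerrum (1995), states that $N'\ge t$ real polynomials of degree at most $D$ in $t$ variables realise at most $(8eDN'/t)^t$ sign vectors in $\{-1,0,1\}^{N'}$. So $\operatorname{sgn}Y$ lies in a set $\Sigma_j$, fixed by the conditioning, with $\log|\Sigma_j|\lesssim n_0q\le N/q$. By Step 1,
$$\mathbb E\max_{y\in\Sigma_j}|\langle y,Z_j\rangle|\lesssim N\sigma/\sqrt q.$$

Call $j$ *good* if $\|Z_j\|_1-\max_{y\in\Sigma_j}\langle y,Z_j\rangle\ge c_3N\sigma$. By (7) and Markov's inequality, this has probability at least $c_4$ for large $q$.

For real $y$ and $z$ we have $2|y-z|\ge|z|-z\operatorname{sgn}y$. Hence, if $j$ is good, every rule with at most $n_0$ nodes in $C_j$ satisfies
$$\frac1N\sum_{\omega\in\Omega}|X_j(\omega,b)|\gtrsim\sigma/q^2.\tag{8}$$

**Step 3: one density for all $m$.** By conditional independence and Hoeffding's inequality, at least $c_4J/2$ indices are good with probability at least $1-e^{-cJ}$. By Borel–Cantelli, this almost surely holds for all large $q$. Fix such a realisation of $p$.

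Given a large $m$, take the least large $q$ with $c_4Jn_0/4\ge m$. Since $Jn_0\asymp R^s/q^2$, we have $q\asymp\log m$ and $R^s\asymp m\log^2m$.

For any rule with $m$ nodes, at most $c_4J/4$ cubes contain more than $n_0$ nodes. So (8) holds for at least $c_4J/4$ indices. Averaging Lemma 4 over $\Omega$ gives
$$\varepsilon\gtrsim R^{-\tau}J\sigma/q^2\asymp q^{-2}R^{-\tau-s/2+s/(2l)}=q^{-2}R^{-s\gamma_3}\asymp m^{-\gamma_3}(\log m)^{-2-2\gamma_3}.\qquad∎$$

### A.6. Proof of Theorem 4

The base measure is now given, so the oscillation must come from the nodes. We build a test function concentrated near them and expand it in the functions $e^{i\Phi_{\omega,b}}$. A fourth-moment count of the kind used by Córdoba (1977) controls this expansion.

Use Section A.4 with
$$h=m^{-1/s},\qquad\delta=h^{1/(l-1)},\qquad R=\delta^{-l}=\frac1{h\delta}.$$
Put $\varrho=\nu+s/2$ and $B=\max\{1,\varepsilon h^{-\varrho}\}$. We show that
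$$B^8\gtrsim\delta^{-(s-l-4\nu)}(\log m)^{-s}.\tag{9}$$
The right side tends to infinity, so (9) forces $B=\varepsilon h^{-\varrho}$ for large $m$ and implies the theorem.

By (6), any smooth $F$ with $|\partial^\alpha F|\lesssim t^{-|\alpha|}$ for all $\alpha$, where $t\le1$, satisfies
$$|\mu(F)|\lesssim B(h/t)^\varrho\operatorname{vol}(\operatorname{supp}F)^{1/2}.\tag{10}$$

**Step 1: the test function.** Call a grid cube of side $h$ *heavy* if it contains more than $\kappa B^2$ nodes, where $\kappa$ is a large constant. By mollifying indicators, choose two smooth functions with values in $[0,1]$:

- $\chi$ equals 1 on the heavy cubes, is supported within distance $h$ of them, and has $|\partial^\alpha\chi|\lesssim h^{-|\alpha|}$.
- $\eta$ equals 1 at the remaining nodes, is supported within distance $1/R$ of them, and has $|\partial^\alpha\eta|\lesssim R^{|\alpha|}$.

Their supports have volumes $O(1/(\kappa B^2))$ and $O(mR^{-s})=O(\delta^s)$. Put $\Psi=\sum_j\psi_j$ and $g=(1-\chi)\eta$. There is $c_5>0$ with $\mathbb U(\Psi)\ge c_5$.

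The function $\Psi(1-\chi-g)=\Psi(1-\chi)(1-\eta)$ vanishes at every node. For large $\kappa$ and $m$, its $\mu$-integral is therefore at most $-c_5/2$. By (10), $|\mu(\Psi\chi)|\lesssim\kappa^{-1/2}$, and we fix $\kappa$ so that this is at most $c_5/8$.

Since $l\ge3$, (10) also gives $|\mu(\Psi)|\lesssim B(h/\delta)^\varrho\le B\delta^{s/2}$. If $|\mu(\Psi)|>c_5/8$, then (9) follows. We may thus assume that
$$|\mu(\Psi g)|\ge c_5/4.$$

Let $g_j$ be $g$ times a smooth cutoff at scale $\delta$ that is supported in $C_j$ and equals 1 on $\operatorname{supp}\psi_j$. Then $|\partial^\alpha g_j|\lesssim R^{|\alpha|}$. The supports $S_j$ of the $g_j$ have total volume $O(\delta^s)$. Each $S_j$ fills a fraction $O(B^2\delta^s)$ of any cube of side $h$.

Put $Y_j(\omega,b)=\int g_je^{-i\Phi_{\omega,b}}\,du$. Fourier inversion gives $\mu(\psi_jg)=(2\pi)^{-s}\int X_jY_j\,d\omega$ for every $b$. Let $W(\omega)=(1+|\omega|^2/R^2)^{-K}$, where $K$ is an integer with $2K>\tau+s$. Hölder's inequality gives
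$$1\lesssim\|XY\|_1\le\|WX\|_1^{1/2}\,\|WX\|_2^{1/2}\,\|Y/W\|_4,\tag{11}$$
with norms taken over $(j,\omega,b)\in\{1,\dots,J\}\times\mathbb R^s\times[1,2]^s$.

**Step 2: the norms of $X$.** Lemma 4 gives $\|WX\|_1\lesssim\varepsilon R^{\tau+s}$.

For the second norm, fix $b$. Take independent uniform signs $\sigma_j$ and put $F=\sum_j\sigma_j\psi_je^{i\Phi_{0,b}}$. Then $\sum_j|X_j|^2=\mathbb E|\mu(Fe^{i\omega\cdot u})|^2$. By Plancherel's theorem, the $L^2(d\omega)$ norm of $W(\omega)\mu(Fe^{i\omega\cdot u})$ is comparable to the supremum of $|\mu(Ff)|$ over all $f$ with
$$\sum_{|\alpha|\le2K}R^{-|\alpha|}\|\partial^\alpha f\|_2\le1.$$
Since $|\partial^\alpha F|\lesssim R^{|\alpha|}$ and $2K\ge\varrho$, such $f$ satisfy $\|Ff\|_{H^\varrho}\lesssim R^\varrho$. By (6), $\|WX\|_2\lesssim\varepsilon R^\varrho$.

**Step 3: the fourth moment of $Y$.** The function $Y_j/W$ is the Fourier transform of $(1-R^{-2}\sum_a\partial_a^2)^K(g_je^{-i\Phi_{0,b}})$. It is thus a sum of boundedly many terms $b^\alpha\int Fe^{-i\Phi_{\omega,b}}\,du$, where now $F$ is bounded, supported on $S_j$ and independent of $b$.

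For such a term, Plancherel's theorem shows that $\int|\int Fe^{-i\Phi_{\omega,b}}\,du|^4\,d\omega$ equals
$$(2\pi)^s\iiint F(u)\,\overline{F(u+x)}\;\overline{F(u+y)}\,F(u+x+y)\,e^{-2iR\sum_ab_ax_ay_a}\,du\,dx\,dy.$$
Integrate in $b$ against a nonnegative Schwartz majorant of $1_{[1,2]^s}$ whose Fourier transform has compact support. The result is at most a constant times the volume of the triples $(u,x,y)$ with $u,u+x,u+y\in S_j$ and
$$(x,y)\in D:=\{(x,y)\in[-\delta,\delta]^{2s}:|x_ay_a|\le C/R\text{ for all }a\}.$$

Because $h\delta=1/R$, points within distance $O(h)$ of $D$ still satisfy $|x_ay_a|\lesssim1/R$. So $D$ is covered by products of cubes of side $h$ with total volume $O(R^{-s}\log^sm)$. For fixed $u$, the conditions $u+x,u+y\in S_j$ hold on a fraction $O(B^4\delta^{2s})$ of each product. Integrating over $u\in S_j$ and summing over $j$ gives
$$\|Y/W\|_4^4\lesssim B^4\delta^{3s}R^{-s}\log^sm.$$

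**Step 4: conclusion.** Raise (11) to the fourth power, and use $\tau=\nu+1/2$, $\varepsilon\le Bh^\varrho$ and $Rh=1/\delta$:
$$1\lesssim\varepsilon^4B^4R^{4\nu+2s+1}\delta^{3s}\log^sm\le B^8\delta^{s-l-4\nu}\log^sm.$$
This is (9). ∎

### A.7. Proof of Corollary 2

Take $\nu=1/2$, so that $\tau=1$. As $l<s$, we have $\gamma(\mathcal G_b)=\min\{\gamma_1,\gamma_3\}$, which is the stated exponent. By Kantorovich duality, $W_1(G_\#\mathbb U,G_\#\Lambda)$ is the supremum of $|\mu(f\circ G)|$ over 1-Lipschitz $f$ with $f(0)=0$.

Multiplying such an $f$ by a fixed cutoff equal to 1 on $[-M,M]$ gives a function of bounded $H^1$ norm. Theorem 2 therefore gives the upper bound.

The proofs of the lower bounds for $\gamma_1$ and $\gamma_3$ use only the test functions $x$ and $e^{iR'x}$. Their Lipschitz constants, 1 and $R'$, match the $H^1$ bounds used there. Both proofs therefore apply with $W_1$ in place of the MMD. ∎
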